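\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsfonts,amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{{\cal A}}
\newcommand{\ch}{\operatorname{conv}}
\newcommand{\supp}{\operatorname{supp}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE \bf Monomial Lists of Polylogarithmic Size\\
for Sum-of-Squares Programs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A sum-of-squares decomposition is computed from a linear matrix inequality with one row for each candidate monomial. The Newton polytope method and the zero diagonal algorithm shorten the list of candidates. Both can leave on the order of $d^n$ monomials for a polynomial of degree $2d$ in $n$ variables, even if it has few terms. This paper gives an algorithm that selects a sublist of the zero diagonal list and retains an exact decomposition. For fixed $n$, the length of the sublist is polynomial in the number of terms, in $\log d$, and in the logarithm of a condition number that is finite for almost every sum-of-squares. This bound holds for all supports in two variables, and in any dimension when the two earlier methods agree. It holds for all supports in any dimension after the variables are replaced by a fixed odd power. The condition number cannot be dropped from the bound. The algorithm also applies to sum-of-squares programs.
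\end{abstract}

%-------------------------------------------------------
\section{Introduction}

Writing a polynomial $p$ as a sum-of-squares (SOS) proves that it is nonnegative. Such a proof is found by choosing a vector of monomials $z$ and solving $p=z^TQz$ for $Q\succeq0$ \cite{clr95,lasserre,parrilo}. The length of $z$ governs the cost of this linear matrix inequality (LMI).

The Newton polytope \cite{reznick78} gives a first restriction on $z$. Seiler, Zheng and Balas \cite{szb} proved that the zero diagonal algorithm returns a subset of this list without losing any decomposition. Related elimination methods appeared earlier in \cite{kkw,lofberg,waki}, and Permenter and Parrilo \cite{permenter} strengthened them for SOS programs using facial reduction. These methods only discard monomials that occur in no decomposition. They may discard nothing: every monomial of degree $\le d$ occurs in some decomposition of $1+\sum_ix_i^{2d}$.

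A proof of nonnegativity needs only one decomposition. Shorter lists can be proposed by growing them from the support \cite[Sec.~7.4]{mwbook} or by a trained model \cite{neural}, but these methods give no a priori guarantee that a short list will succeed. Short decompositions are known for univariate trinomial examples \cite{bhpr} and, with fractional exponents, for sums of nonnegative circuit polynomials \cite{sonc}. For sparse polynomials on a half-line, Averkov and Scheiderer \cite{as} use $O(d)$ small LMIs.

This paper presents an interpolation algorithm with a guarantee on the length of the list. Let $n$ be fixed, and let $p$ have $t$ terms and degree at most $2d$. Suppose that $p$ has a Gram matrix with condition number at most $K$ on the zero diagonal list $M$. Without using the coefficients of $p$, the algorithm selects a subset of $M$ with
\begin{align}
O\big((t+s^2)\log^{8n}(dK)\big)
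\end{align}
elements on which $p$ has an exact decomposition (Theorem~\ref{thm:main}). Here $s$ is the number of lattice simplices used to describe $M$. For example, if $p$ contains $1,x_1^{2d},\ldots,x_n^{2d}$ then $s=1$, whereas $M$ has $\binom{n+d}{n}$ elements. Corollaries~\ref{cor:plane} and \ref{cor:all} remove $s$ from the bound in the cases listed in the abstract. The improvement is asymptotic in $d$. The constants are large, and no gain is claimed at low degree.

Two further results explain the form of the theorem. For almost every SOS, no proper subset of $M$ supports all decompositions (Theorem~\ref{thm:exact}). Moreover, there are ill-conditioned polynomials with at most eleven terms in two variables for which every decomposition needs $\Omega(\sqrt d)$ monomials (Theorem~\ref{thm:lower}).

%-------------------------------------------------------
\section{SOS Polynomials}

Negative exponents are allowed in intermediate calculations. The \underline{support} $\supp f$ is the set of degree vectors with a nonzero coefficient in $f$. Its convex hull is the Newton polytope $C(f)$. Logarithms are in base two, and constants in $O(\cdot)$ depend only on $n$.

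For a finite set $B\subset\Z^n$, let $z_B$ be the vector of monomials $x^\beta$, $\beta\in B$. A \underline{Gram matrix} of $p$ on $B$ is a symmetric matrix $Q$ with $p=z_B^TQz_B$. Let $\Sigma(B)$ be the closed convex cone of sums $\sum_if_i^2$ with $\supp f_i\subseteq B$. Its members are the polynomials with a positive semidefinite Gram matrix on $B$ \cite{clr95}.

Write $f\preceq_Bg$ if $g-f\in\Sigma(B)$. For $\omega\in\Sigma(B)$ and $\mu>0$, the notation $\|f\|_{B,\omega}\le\mu$ means
\begin{align}
\supp f\subseteq B\quad\mbox{and}\quad f^2\preceq_B\mu^2\omega .
\end{align}
Such a bound remains valid if $B$ or $\mu$ is enlarged, or if an element of $\Sigma(B)$ is added to $\omega$.

\begin{lemma}
\label{lem:rules}
Let $\|f\|_{B,\omega}\le\mu$.
\begin{enumerate}
\item If $\|g\|_{B,\omega}\le\mu'$ then $\pm fg\preceq_B\mu\mu'\omega$ and $\|f\pm g\|_{B,\omega}\le\mu+\mu'$.
\item If $\|g\|_{B',\omega'}\le\mu'$ then $\|fg\|_{B+B',\omega\omega'}\le\mu\mu'$.
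\end{enumerate}
\end{lemma}
\begin{proof}
The polynomial $2\mu\mu'(\mu\mu'\omega\mp fg)$ equals
\[
\mu'^2(\mu^2\omega-f^2)+\mu^2(\mu'^2\omega-g^2)+(\mu'f\mp\mu g)^2 .
\]
This bounds $\pm fg$, and expanding $(f\pm g)^2$ completes part 1. For part 2, multiply the identities $\mu^2\omega=f^2+\sigma$ and $\mu'^2\omega'=g^2+\sigma'$, where $\sigma\in\Sigma(B)$ and $\sigma'\in\Sigma(B')$.
\end{proof}

%-------------------------------------------------------
\section{Zero Diagonal Algorithm}

Fix a set $\cA\subset\N^n$ of $t$ vectors of degree at most $2d$, where $d\ge2$. Define
\[
V:=\{\alpha\in\N^n:2\alpha\in\cA\},\qquad
\theta:=\sum_{\alpha\in V}x^{2\alpha}.
\]
Assume $V\ne\emptyset$ and let $P:=\ch(V)$. If $\cA$ is the support of an SOS $p$ then $P=\frac12C(p)$ \cite{reznick78}.

A finite subset of $\Z^n$ is \underline{mediated} if each of its points outside $V$ is the midpoint of two distinct points of the set. This is Reznick's notion \cite{reznick89} at half scale. The vertices of the convex hull of a mediated set lie in $V$, so the set lies in $P$.

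The zero diagonal algorithm starts from the $l_z:=\binom{n+d}{n}$ vectors of degree $\le d$. It repeatedly deletes points outside $V$ that are not midpoints of two distinct surviving points. It never deletes a point of a mediated set, and it stops at a mediated set. Its output $M$ is therefore the largest mediated set. The result to be improved is the following.\footnote{Theorem~3 of \cite{szb} has $C(f_i)\cap\N^n$ in place of $\supp f_i$. Its proof gives the version stated here. The two differ for $p=f^2$ with $f=x_1+x_2+x_1^2x_2^2$, where $(1,1)\in C(f)\setminus M$.}

\begin{theorem}[\cite{szb}]
\label{thm:zda}
$M\subseteq P\cap\N^n$. If $p=\sum_if_i^2$ and $\supp p\subseteq\cA$, then $\supp f_i\subseteq M$ for all $i$.
\end{theorem}

For $p$ with $\supp p\subseteq\cA$, define the \underline{condition number} $\kappa(p)$ as the least value of $\lambda_{\max}(Q)/\lambda_{\min}(Q)$ over the positive definite Gram matrices of $p$ on $M$. Set $\kappa(p)=\infty$ if there are none. The next theorem is a converse to Theorem~\ref{thm:zda}. Its proof is a quantitative form of Reznick's construction of binomial squares from mediated sets \cite{reznick89}.

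\begin{theorem}
\label{thm:exact}
Let $l:=|M|$. Then $\theta$ has a Gram matrix $G$ on $M$ with $G\succeq I/l$ and $\operatorname{tr}G\le l+d^2$. If $p$ is in the relative interior of the cone of SOS polynomials supported in $\cA$, then $\kappa(p)<\infty$ and some decomposition of $p$ uses every monomial of $M$.
\end{theorem}
\begin{proof}
Let $U:=M\setminus V$. For each $\beta\in U$ choose distinct $\beta^+,\beta^-\in M$ with midpoint $\beta$. Consider the random walk that moves from $\beta\in U$ to $\beta^+$ or $\beta^-$ with equal probability and stops in $V$. Each step raises the expected squared Euclidean norm by at least one. The squared norm lies in $[0,d^2]$, so the expected number of steps is at most $d^2$.

Start one walk at every point of $U$, and let $g_\alpha$ be the expected total number of visits to $\alpha$. Then $\sum_Ug_\alpha\le ld^2$ and $\sum_Vg_\alpha=|U|\le l-1$. The expected number of steps into $\alpha$ is $g_\alpha-1$ for $\alpha\in U$ and $g_\alpha$ for $\alpha\in V$. Comparing coefficients gives
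\begin{align*}
l\theta={}&\sum_{\alpha\in U}x^{2\alpha}
+\sum_{\alpha\in V}(l-g_\alpha)x^{2\alpha}\\
&+\sum_{\beta\in U}\frac{g_\beta}{2}\big(x^{\beta^+}-x^{\beta^-}\big)^2 .
\end{align*}
The first line has a diagonal Gram matrix $\succeq I$ with trace $l|V|$. The second has a positive semidefinite Gram matrix with trace at most $ld^2$. This yields $G$.

If $p$ is in the relative interior then $p-\epsilon\theta$ is SOS for some $\epsilon>0$. By Theorem~\ref{thm:zda} it has a Gram matrix $Q\succeq0$ on $M$. Then $Q+\epsilon G\succ0$ is a Gram matrix of $p$, and any factorization of it uses every monomial.
\end{proof}

Thus a shorter list must, in general, give up some decompositions. The next example, taken from \cite{bhpr}, shows what can be gained.

\vspace{0.1in}
\underline{\emph{Example:}} For $d=2^j$,
\begin{align}
x^{2d}-2dx+2d-1=\sum_{i=0}^j2^{j-i}\big(x^{2^i}-1\big)^2 .
\end{align}
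Here $M=\{0,\ldots,d\}$, but only $2+\log d$ monomials are used. No decomposition uses fewer. Indeed, the exponents in any decomposition form a mediated set containing $0$ and $1$, and each exponent $0<e<d$ is followed by one in $(e,2e]$. This argument still applies after adding $\theta$, which makes $\kappa$ polynomial in $d$. Hence some growth with $\log d$ is unavoidable.

%-------------------------------------------------------
\section{Interpolation Algorithm}

The algorithm approximates each monomial of $M$ by a combination of monomials on a coarse grid. Substituting these approximations into a decomposition of $p$ gives an SOS close to $p$. A few more monomials are then selected so that the error can be absorbed exactly. Absorbing errors in a positive definite Gram matrix is familiar from rational rounding \cite{peyrl}. The difficulty here is to do so without using all of $M$.

A lattice simplex is a simplex, of any dimension, with integer vertices. Describe $M$ by $s$ lattice simplices:
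\begin{align}
\label{eq:cover}
M=(\Delta_1\cup\cdots\cup\Delta_s)\cap\Z^n .
\end{align}
This is always possible, since single points are allowed.

Let $m$ be a power of two. A \underline{box} is specified by a point $\alpha_0\in\Z^n$, linearly independent vectors $v_1,\ldots,v_r\in\Z^n$ ($r\ge0$), and powers of two $N_1,\ldots,N_r\ge2$. Its points are
\begin{align}
\label{eq:box}
\alpha_0+2\sum_{i=1}^rk_iv_i,\qquad k_i\in\{0,\ldots,N_i-1\}.
\end{align}
Its \underline{halo} consists of the points $\alpha_0+\sum_ij_iv_i$ with integers $|j_i|\le16mN_i$. Its \underline{corners} are the $2^r$ halo points with $|j_i|=16mN_i$ for all $i$. If the halo lies in $M$ then
\begin{align}
\label{eq:short}
32mN_i\le d\qquad(i=1,\ldots,r).
\end{align}

For a power of two $N$ and an integer $0\le k<N$, define
\begin{align}
\psi_{N,k}(\xi):=\sum_{i=0}^{m-1}\binom{k/N}{i}(\xi^{2N}-1)^i .
\end{align}
This is a truncated binomial series for $\xi^{2k}$. Put $R:=16mN$. Let $S_{N,k}$ be the set of integers $e\in[-R,R]$ such that $|e-2k|\le16m\ell$ for some $\ell\in\{1,2,4,\ldots\}$ dividing $e$. It contains $2k$ and all multiples of $2N$ in $[-R,R]$. Values $\ell>2N$ add no points, so
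\begin{align}
\label{eq:Ssize}
|S_{N,k}|\le(32m+1)\log(4N).
\end{align}

Two lemmas are needed. The first adapts the geometric subdivision of a polyhedron in \cite{chkm}.

\begin{lemma}
\label{lem:cover}
Let $\Delta$ be a lattice simplex whose vertices lie in $\N^n$ and have degree $\le d$. Then $\Delta\cap\Z^n$ is covered by $O((m\log d)^n)$ boxes whose halos lie in $\Delta$. For fixed $n$ they can be found in time polynomial in $m$ and $\log d$.
\end{lemma}

\begin{lemma}
\label{lem:interp}
Let $N\ge2$, $S:=S_{N,k}$ and $\omega:=\xi^{2R}+\xi^{-2R}$. Then $\|\xi^e\|_{S,\omega}\le1$ for all $e\in S$, and
\[
\|\xi^{2k}-\psi_{N,k}\|_{S,\omega}\le3\cdot4^{-m}\log N .
\]
\end{lemma}

\emph{Proof of Lemma~\ref{lem:cover}:}
Let $\lambda_j$ be the barycentric coordinates of $\Delta$. By Cramer's rule and Hadamard's inequality, their nonzero values on $\Delta\cap\Z^n$ lie in $[(2d)^{-n},1]$. Set $\mu:=1/(32mn)$ and $\eta:=\mu/(n2^{n^2})$. Classify the integer points of $\Delta$ by their residue modulo $2\Z^n$, the first index $j_0$ at which $\lambda_j$ is largest, and the values
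\[
\lfloor\log_{1+\eta}\lambda_j\rfloor\in\Z\cup\{-\infty\},\qquad j\ne j_0 .
\]
There are $O((m\log d)^n)$ classes.

Fix a class and a point $\alpha_0$ in it. Let $F$ be the smallest face containing $\alpha_0$; it contains the whole class. On the linear space parallel to $F$, define a Euclidean norm by
\[
|v|^2:=\sum_{j:\lambda_j(\alpha_0)>0}
\Big(\frac{\lambda_j(\alpha_0+v)}{\lambda_j(\alpha_0)}-1\Big)^2 .
\]
If $|v|\le1$ then $\alpha_0+v\in F$. Let $\Lambda$ be the lattice of integer vectors in this space. Each point of the class is $\alpha_0+2v$ with $v\in\Lambda$. From $\alpha_0$ to this point, the relative change in $\lambda_j$ is at most $\eta$ for $j\ne j_0$. It is at most $n\eta$ for $j=j_0$, because the coordinates sum to one. Hence $|v|\le n\eta$.

Lattice reduction \cite{lll} computes a basis $v_1,\ldots,v_r$ of $\Lambda$ with $\prod_i|v_i|\le2^{r(r-1)/4}\det\Lambda$. Write $v=\sum_ik_iv_i$. Hadamard's inequality gives $|k_i|\det\Lambda\le|v|\prod_{j\ne i}|v_j|$, and so $|k_i||v_i|\le\mu$. Discard each $v_i$ with $|v_i|>\mu$, since its coefficient vanishes on the class. For the others, let $N_i$ be the least power of two exceeding $\mu/|v_i|$. The at most $2^n$ boxes with generators $\pm v_i$ cover the class. Their halos lie in $F$ because $\sum_i16mN_i|v_i|\le32mn\mu=1$.

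A class is defined by linear constraints and parities. Integer programming in fixed dimension \cite{lenstra} finds $\alpha_0$, or shows that the class is empty, in polynomial time. \hfill$\blacksquare$

\vspace{0.1in}
\emph{Proof of Lemma~\ref{lem:interp}:}
The first claim is clear for $e=\pm R$. If $e\pm\ell\in S$ then
\[
\xi^{2e}\preceq_S\tfrac12\big(\xi^{2(e+\ell)}+\xi^{2(e-\ell)}\big).
\]
Taking $\ell=R$ settles $e=0$. For any other $e\in S$, let $\ell$ be the largest power of two dividing $e$. The points $e\pm\ell$ are multiples of $2\ell$ in $[-R,R]$ within $(16m+1)\ell$ of $2k$. Thus they lie in $S$, and the claim follows by downward induction on $\ell$.

Next let $0\le\tau<1$, $u>0$ and $\bar u:=\max(u,1/u)$. Since $|\binom\tau m|\le1$, Taylor's theorem gives
\begin{align}
\label{eq:taylor}
\Big|u^\tau-\sum_{i<m}\binom\tau i(u-1)^i\Big|
\le(\bar u-1)^m\le\frac{\bar u^{2m}}{4^m}.
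\end{align}
For $\ell=1,2,4,\ldots,N$ put $k_\ell:=\ell\lfloor k/\ell\rfloor$ and $\phi_\ell:=\xi^{2k_\ell}\psi_{\ell,k-k_\ell}$. Then $\phi_1=\xi^{2k}$ and $\phi_N=\psi_{N,k}$. Also,
\[
\supp\phi_\ell\subseteq T_\ell:=\{2k_\ell+i\ell:|i|\le10m\}\subseteq S .
\]
For real $\xi\ne0$ let $X:=\max(|\xi|,1/|\xi|)$. Equation~\ref{eq:taylor} with $u=\xi^{2\ell}$ gives $|\xi^{2k}-\phi_\ell|\le4^{-m}\xi^{2k_\ell}X^{4m\ell}$. Since $k_\ell-k_{2\ell}\in\{0,\ell\}$, it follows for $\ell<N$ that
\[
|\phi_\ell-\phi_{2\ell}|\le2\cdot4^{-m}\xi^{2k_\ell}X^{10m\ell}.
\]
Therefore
\[
4\cdot16^{-m}\xi^{4k_\ell}\big(\xi^{20m\ell}+\xi^{-20m\ell}\big)
-(\phi_\ell-\phi_{2\ell})^2
\]
equals $\xi^{4k_\ell-20m\ell}$ times an even nonnegative polynomial of degree $40m$ in $\xi^\ell$. Nonnegative univariate polynomials are SOS, so this expression lies in $\Sigma(T_\ell)$. Applying the first claim to the endpoints of $T_\ell$ gives $\|\phi_\ell-\phi_{2\ell}\|_{S,\omega}\le\sqrt8\cdot4^{-m}$. Add these $\log N$ bounds using Lemma~\ref{lem:rules}. \hfill$\blacksquare$

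\vspace{0.1in}
Now cover $M$ by boxes with halos in $M$. Boxes may overlap, so define a \underline{site} $a$ to be a box together with one choice of $(k_1,\ldots,k_r)$. Let $\bar a\in M$ be the corresponding point in Equation~\ref{eq:box}, and set
\[
h_a:=x^{\alpha_0}\prod_i\psi_{N_i,k_i}(x^{v_i}),\quad
B_a:=\alpha_0+\sum_iS_{N_i,k_i}v_i .
\]
The set $B_a$ lies in the halo and contains the corners. It also contains the \underline{nodes} $\alpha_0+\sum_i2j_iN_iv_i$, $0\le j_i<m$. The nodes depend only on the box, and they support $h_a$.

A \underline{relation} is a quadruple of sites $\rho=(a,b,a',b')$ with $\bar a+\bar b=\bar a'+\bar b'$. Its \underline{defect} is
\[
D_\rho:=h_ah_b-h_{a'}h_{b'} .
\]
There are many relations, but every defect is supported on sums of two nodes. A few defects therefore span all of them. The algorithm in Table~\ref{tab:alg} chooses a well-scaled spanning set in Step 5. This is a barycentric spanner in the sense of Awerbuch and Kleinberg \cite{ak}. One exists by Cramer's rule: take a basis of defects with maximal volume.

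\begin{table}[h]
\begin{enumerate}
\item {\tt Given:} $\cA$, the simplices in Equation~\ref{eq:cover}, and an integer $K\ge2$.
\item {\tt Initialization:} Let $m$ be the least power of two with $2^m\ge2^{n+6}Kl_z^4$.
\item {\tt Boxes:} Apply Lemma~\ref{lem:cover} to each simplex. Let $W$ be the set of all corners. Select one site in each box.
\item {\tt Terms:} For each $\gamma\in\cA':=(\cA\cup2W)\cap(M+M)$, select sites $a_\gamma,b_\gamma$ with $\bar a_\gamma+\bar b_\gamma=\gamma$. Here $2W:=\{2\beta:\beta\in W\}$.
\item {\tt Relations:} Find relations $\rho_1,\ldots,\rho_q$ with linearly independent defects, such that every defect is a combination of these with coefficients in $[-4,4]$. Select their sites.
\item {\tt Return:} The union $B$ of the sets $B_a$ over all selected sites.
\end{enumerate}
\caption{The Interpolation Algorithm}
\label{tab:alg}
\end{table}

\begin{theorem}
\label{thm:main}
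Fix $n$ and let $L:=\log(dK)$. The interpolation algorithm runs in time polynomial in $t$, $s$ and $L$. It returns a set $B\subseteq M$ with
\begin{align}
|B|=O\big(tL^{2n}+s^2L^{8n}\big).
\end{align}
Every $p$ with $\supp p\subseteq\cA$ and $\kappa(p)\le K$ belongs to $\Sigma(B)$. More precisely, if $p$ has a Gram matrix $Q$ on $M$ with $0\prec\lambda I\preceq Q\preceq K\lambda I$, then it has a Gram matrix on $B$ that is $\succeq\lambda I/(2|B|)$.
\end{theorem}
\begin{proof}
\emph{Size.} The halos lie in $M$, so $B\subseteq M$. Since $m=O(L)$, there are $O(sL^{2n})$ boxes and corners, and $O(sL^{3n})$ nodes. Hence $q=O(s^2L^{6n})$, and $O(t+s^2L^{6n})$ sites are selected. Equation~\ref{eq:Ssize} gives $|B_a|=O(L^{2n})$ for each of them.

\emph{Errors at selected sites.} Put
\[
\Theta:=\sum_{\beta\in W}x^{2\beta},\qquad\delta:=2^{n-m}\le1 .
\]
By Equation~\ref{eq:short}, $3\log N_i\le d\le2^m$. The error bound in Lemma~\ref{lem:interp} is therefore at most $2^{-m}$, and $\|\psi_{N,k}\|_{S,\omega}\le2$ by Lemma~\ref{lem:rules}.

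Let $a$ be a selected site and substitute $\xi=x^{v_i}$ in these bounds. The product of $x^{2\alpha_0}$ with the $r$ polynomials $\omega$ is the sum of $x^{2\beta}$ over the corners of the box. This is a part of $\Theta$. Pass from $x^{\bar a}$ to $h_a$ by replacing one factor $x^{2k_iv_i}$ at a time. By Lemma~\ref{lem:rules}, the $i$th replacement contributes an error bounded by $2^{i-1}2^{-m}$. Consequently,
\begin{align}
\|x^\beta\|_{B,\Theta}&\le1\quad(\beta\in B_a),\label{eq:mono}\\
\|x^{\bar a}-h_a\|_{B,\Theta}&\le\delta,\qquad\|h_a\|_{B,\Theta}\le2 .\nonumber
\end{align}
For selected sites $a$ and $b$, write $x^{\bar a+\bar b}-h_ah_b$ as $(x^{\bar a}-h_a)x^{\bar b}+h_a(x^{\bar b}-h_b)$. Lemma~\ref{lem:rules} gives
\begin{align}
\label{eq:pair}
\pm\big(x^{\bar a+\bar b}-h_ah_b\big)\preceq_B3\delta\Theta .
\end{align}
Subtracting two such errors gives $\pm D_{\rho_j}\preceq_B6\delta\Theta$. Step 5 then implies
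\begin{align}
\label{eq:defect}
\pm D_\rho\preceq_B24q\delta\Theta
\end{align}
for \emph{every} relation $\rho$, whether or not its sites were selected.

\emph{The decomposition.} Scale $p$ so that $\lambda=1$. Subtract one from the diagonal entries of $Q$ indexed by $W$. This gives a Gram matrix $Q'$ of $p':=p-\Theta$ with $0\preceq Q'\preceq KI$. The coefficients $p'_\gamma$ vanish outside $\cA'$, and
\[
\sum_\gamma|p'_\gamma|\le\sum_{\alpha,\beta\in M}|Q'_{\alpha,\beta}|\le Kl_z^2 .
\]
For each $\alpha\in M$, let $h_\alpha$ be $h_a$ for some site with $\bar a=\alpha$. All nodes lie in $B$, so
\[
\sigma:=\sum_{\alpha,\beta\in M}Q'_{\alpha,\beta}h_\alpha h_\beta\in\Sigma(B).
\]
Extend the choice of $a_\gamma,b_\gamma$ in Step 4 to all $\gamma\in M+M$, without selecting the additional sites. Put $H_\gamma:=h_{a_\gamma}h_{b_\gamma}$. Then
\begin{align*}
p'-\sigma={}&\sum_{\gamma\in\cA'}p'_\gamma(x^\gamma-H_\gamma)\\
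&+\sum_{\alpha,\beta\in M}Q'_{\alpha,\beta}(H_{\alpha+\beta}-h_\alpha h_\beta).
\end{align*}
Equation~\ref{eq:pair} applies to the first sum and Equation~\ref{eq:defect} to the second. Since $q\le|M+M|\le l_z^2$, Step 2 gives
\[
Kl_z^2(3+24q)\delta\le27Kl_z^4\delta\le\tfrac12 .
\]
Thus $p'-\sigma+\frac12\Theta\in\Sigma(B)$, and so $p-\frac12\Theta\in\Sigma(B)$. Averaging Equation~\ref{eq:mono} gives $|B|^{-1}\sum_{\beta\in B}x^{2\beta}\preceq_B\Theta$. Together these yield a Gram matrix $\succeq I/(2|B|)$ for $p$.

\emph{Running time.} Lemma~\ref{lem:cover} handles Step 3. Step 4 solves one integer program in at most $2n$ variables for each $\gamma\in\cA\cup2W$ and each pair of boxes.

Step 5 uses \cite[Thm.~1.1 and Lemma~3.3]{dhkw}. In fixed dimension, given a rational polytope containing an integer point and an integer polynomial that is nonnegative on it, one can find an integer point attaining at least half the integer maximum. The time is polynomial in the input size and the degree. For four given boxes, the relations are the integer points of a polytope in at most $4n$ variables $k_i$. The coefficients of $D_\rho$ are rational polynomials of degree at most $2nm$ in these variables. For a rational linear functional $\varphi$, apply the cited result to $\varphi(D_\rho)^2$ for all quadruples of boxes. This finds a relation maximizing $|\varphi(D_\rho)|$ within a factor of two.

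Now follow \cite{ak}. First build a basis of the span of the defects, one element at a time, by testing a basis of the functionals that vanish on the elements already found. Next test the coordinate functionals of this basis. Whenever a coordinate of magnitude greater than two is found, exchange the corresponding basis element for the new defect. Each exchange more than doubles the volume spanned by the basis. The coefficients of all defects have a common denominator, and numerators, of polynomial bit length. The logarithm of the volume is thus polynomially bounded above and below, and so is the number of exchanges. At termination all coordinates lie in $[-4,4]$.
\end{proof}

Any decomposition found on $B$ is exact, whatever $K$ was used. If $\kappa(p)$ is unknown, $K$ can be squared until the LMI is feasible. Once $64m>d$, Equation~\ref{eq:short} forces every box to be a point and $B=M$. This happens within $O(\log d)$ rounds. Hence the procedure misses no SOS polynomial, even when $\kappa(p)=\infty$.

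It remains to control $s$. The following lemma is a variant, with a weaker constant, of a result of Powers and Reznick \cite{pr}.

\begin{lemma}
\label{lem:dilate}
Let $\nu:=2n+1$ and let $Y\subset\Z^n$ be finite. Every integer point of $\ch(\nu Y)$ outside $\nu Y$ is the midpoint of two distinct integer points of $\ch(\nu Y)$.
\end{lemma}
\begin{proof}
Write the point as $\alpha=\sum_i\lambda_iy_i$ with at most $n+1$ distinct $y_i\in Y$, where $\lambda_1\ge\lambda_2\ge\cdots\ge0$ and $\sum_i\lambda_i=\nu$. If $\lambda_2\ge1$, use the points $\alpha\pm(y_1-y_2)$. Otherwise $\lambda_1>\nu/2$, and the points $\nu y_1$ and $2\alpha-\nu y_1$ can be used.
\end{proof}

\begin{corollary}
\label{cor:plane}
The simplices can be chosen so that:
\begin{enumerate}
\item If $M=P\cap\Z^n$ then $|B|=O(t^{2n+2}L^{8n})$.
\item If $n\le2$ then $|B|=O(t^2L^{20})$ for every $\cA$.
\end{enumerate}
\end{corollary}
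\begin{proof}
For part 1, use the at most $t^{n+1}$ simplices spanned by points of $V$.

For part 2 it suffices to obtain $s=O(t\log^2d)$. Adding all integer points between two points of $M$ leaves the set mediated. Hence the points of $M$ on any line are described by one lattice segment. This settles the case $\dim P\le1$. Otherwise divide $P$ into at most $t$ lattice triangles and apply Lemma~\ref{lem:cover} with $m=1$. This covers $P\cap\Z^2$ by $O(t\log^2d)$ boxes with halos in $P$. A box with $r\le1$ lies on a line and requires one segment. A box with $r=2$ requires two triangles, provided every integer point $\alpha$ of the parallelogram $\alpha_0+\sum_i[0,2N_i]v_i$ lies in $M$.

To prove this, translate so that $\alpha=0$ and let $T:=[-5,5]v_1+[-5,5]v_2$. Since $14N_i\ge20$, the convex hull of the halo contains $4T$, and so does $P$. For each $v\in V$, choose a cell of the lattice $5\Z v_1+5\Z v_2$ containing $v/2$. The convex hull $P'$ of these cells satisfies $P'\supseteq\frac12P\supseteq2T$. A vertex $u$ of the cell for $v$ has $2u-v\in2T$. Thus $u$ either equals $v$ or is the midpoint of $v$ and a different integer point of $P'$. Lemma~\ref{lem:dilate} applies to all other integer points of $P'$. Hence $V\cup(P'\cap\Z^2)$ is mediated, and $\alpha\in M$.
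\end{proof}

For arbitrary $n$ and $\cA$, define $\tilde p(x):=p(x_1^\nu,\ldots,x_n^\nu)$. Since $\nu$ is odd, a decomposition of $\tilde p$ proves that $p\ge0$ on $\R^n$.

\begin{corollary}
\label{cor:all}
Fix $n$. From any $\cA$ and $K$, a set $\tilde B$ of size $O(t^{2n+2}L^{8n})$ can be computed in time polynomial in $t$ and $L$, such that $\tilde p\in\Sigma(\tilde B)$ whenever $\supp p\subseteq\cA$ and $\kappa(p)\le K$. If such a $p$ has integer coefficients, a rational positive semidefinite Gram matrix of $\tilde p$ can be computed in time polynomial in $t$, $L$ and the bit length of the coefficients.
\end{corollary}
\begin{proof}
Replacing $\cA$ by $\nu\cA$ replaces $V$ by $\nu V$. By Lemma~\ref{lem:dilate}, the new zero diagonal list is $\tilde M=\nu P\cap\Z^n$. It has $\tilde l\le(\nu d+1)^n$ elements. Scale $p$ to have a Gram matrix between $I$ and $KI$. Then $p-\theta$ has one between $0$ and $KI$, and hence so does $\tilde p-\tilde\theta$ on $\tilde M$. Adding the matrix of Theorem~\ref{thm:exact} for $\tilde\theta$ gives
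\[
\kappa(\tilde p)\le\tilde l\,(K+\tilde l+\nu^2d^2)=2^{O(L)} .
\]
Apply Theorem~\ref{thm:main} with the simplices spanned by $\nu V$.

For the second claim, consider the positive semidefinite matrices in the rational affine space of Gram matrices of $\tilde p$ on $\tilde B$. Some coefficient of $p$ has magnitude at least one, so $\lambda\ge2^{-O(L)}$ in Theorem~\ref{thm:main}. This convex set therefore contains a ball of radius $2^{-O(L)}$ in the affine space. Each of its elements $Q$ satisfies $\operatorname{tr}(QH)=\int_{[0,1]^n}\tilde p$, where $H_{\alpha,\beta}:=\prod_i(\alpha_i+\beta_i+1)^{-1}$. The matrix $H$ is positive definite and has polynomial bit length. Hence the set lies in a ball whose radius has polynomial bit length. Given these two radii, the ellipsoid method finds a rational point of the set in polynomial time \cite{gls}.
\end{proof}

\underline{\emph{Example:}} Let $\cA$ contain the degree vectors of $1,x_1^{2d},\ldots,x_n^{2d}$. The set of all vectors of degree $\le d$ is mediated. Indeed, append a coordinate so that the entries sum to $d$. A point that is not a vertex then has two positive entries, and one unit can be moved between them in either direction. Thus both earlier methods keep all $\binom{n+d}{n}$ monomials, and $s=1$. If $p$ is supported in $\cA$ and has a Gram matrix $Q\succeq0$ on $M$, then Theorem~\ref{thm:exact} gives
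\[
\kappa(p+\epsilon\theta)\le l_z\big(l_z+d^2+\operatorname{tr}Q/\epsilon\big).
\]
When $\operatorname{tr}Q/\epsilon\le d^{O(1)}$, the interpolation algorithm decomposes $p+\epsilon\theta$ with $O(t\log^{2n}d+\log^{8n}d)$ monomials.

%-------------------------------------------------------
\section{Dependence on the Condition Number}

This section shows that Theorem~\ref{thm:main} fails, already for $n=2$, if $K$ is omitted from the bound. The proof combines a rescaling argument of the kind used in \cite{scheiderer} with the perturbation argument behind Chebyshev's alternation theorem.

\begin{theorem}
\label{thm:lower}
For every $N\ge1$ there is a polynomial $p$ in two variables, of degree $4N+4$ and with at most eleven terms, such that $\kappa(p)<\infty$ and every SOS decomposition of $p$ uses more than $\sqrt N$ distinct monomials.
\end{theorem}
\begin{proof}
For $\eta>0$ and $\epsilon\ge0$, set $y:=(x_1^N-1)/\eta$, $w:=1+x_1^{4N}$ and $p_\epsilon:=a+bx_2^2+cx_2^4$, where
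\[
a:=1+\epsilon w,\quad b:=y^4-3y^2+2\epsilon w,\quad c:=y^2+\epsilon w .
\]
There are at most $2+5+4$ terms. Substitute $x_1=1+\eta\xi/N$ and let $\eta\to0$. Then $p_0$ converges, with bounded degree, to the Motzkin polynomial $1+(\xi^4-3\xi^2)x_2^2+\xi^2x_2^4$, which is not SOS. By closedness, $\eta$ can be fixed so that $p_0$ is not SOS.

Define functions of $x_1$ by
\[
F_-:=-\sqrt{ac}/w,\qquad F_+:=\min(b/2,\sqrt{ac})/w .
\]
They extend to the compact line $\R\cup\{\infty\}$ and are jointly continuous in $x_1$ and $\epsilon$. Since $\sqrt{ac}\ge\max(|y|,\epsilon w)$ and $y^4-3y^2+2|y|\ge0$, they satisfy $F_+-F_-\ge\epsilon$. If a polynomial $r(x_1)$ satisfies
\begin{align}
\label{eq:between}
F_-\le r/w\le F_+ ,
\end{align}
then $p_\epsilon$ is SOS. To see this, write
\[
p_\epsilon=(b-2r)x_2^2+
\begin{bmatrix}1\\x_2^2\end{bmatrix}^T
\begin{bmatrix}a&r\\r&c\end{bmatrix}
\begin{bmatrix}1\\x_2^2\end{bmatrix}
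\]
and use the fact that a univariate polynomial matrix that is positive semidefinite on $\R$ equals $E^TE$ for a polynomial matrix $E$ \cite{clr80}. For large $\epsilon$, $r=0$ satisfies Equation~\ref{eq:between}. Hence there is a least $\epsilon^*>0$ for which $p_{\epsilon^*}$ is SOS.

Take $\epsilon=\epsilon^*$ and any decomposition $p_\epsilon=\sum_i(g_i+h_ix_2+k_ix_2^2)^2$, with $g_i,h_i,k_i\in\R[x_1]$. The polynomial $r:=\sum_ig_ik_i$ has degree at most $4N$. It satisfies Equation~\ref{eq:between} because
\begin{align*}
G_1&:=b-2r=\sum_ih_i^2,\\
G_2&:=ac-r^2=\sum_{i<j}(g_ik_j-g_jk_i)^2 .
\end{align*}
Neither polynomial is zero. If $G_1=0$, then at infinity $r/w=\epsilon+\eta^{-4}/2$, whereas $\sqrt{ac}/w=\epsilon$. If $G_2=0$, then $a$ divides $c$ because $a$ has simple roots. Their degrees agree, so $c$ would be a constant multiple of $a$. This is impossible since $c$ contains $x_1^N$.

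Suppose $G_1G_2$ has at most $4N$ distinct real zeros. Then equality holds in Equation~\ref{eq:between} at no more than $4N$ real points, and possibly at infinity. By interpolation there is a polynomial $r_1$ of degree at most $4N$ with $r_1/w=1$ where $r/w=F_-$ and $r_1/w=-1$ where $r/w=F_+$. By compactness, $r+\tau r_1$ satisfies both inequalities strictly on $\R\cup\{\infty\}$ for small $\tau>0$. It still does so after a small decrease in $\epsilon$, contradicting the choice of $\epsilon^*$.

Thus $G_1$ or $G_2$ has at least $2N+1$ distinct real zeros. So does some nonzero polynomial $h_i$ or $g_ik_j-g_jk_i$. By Descartes' rule of signs, that polynomial has at least $N+1$ terms. If the decomposition is supported in $B$, it has at most $|B|^2$ terms. Hence $|B|>\sqrt N$.

Finally, the reduced Newton polytope of $p_\epsilon$ is the rectangle $[0,2N]\times[0,2]$ for every $\epsilon>0$. The cones $\Sigma(B)$ with $B$ in this rectangle and $|B|\le\sqrt N$ are closed and finite in number. None contains $p_{\epsilon^*}$, so none contains $p:=p_\epsilon$ for $\epsilon$ slightly larger than $\epsilon^*$. Now
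\[
p=p_{\epsilon^*}+(\epsilon-\epsilon^*)\,w\,(1+x_2^2)^2 .
\]
The last term has a positive definite Gram matrix on the integer points of the rectangle. It is a multiple of the Kronecker product of the matrix of Theorem~\ref{thm:exact} for $w$ with $\operatorname{diag}(1,2,1)$. By Theorem~\ref{thm:zda} all these points lie in $M$, and $\kappa(p)<\infty$.
\end{proof}

%-------------------------------------------------------
\section{Reduction Method for SOS Programs}

The set $B$ does not depend on the coefficients of $p$, so it can be used when they are decision variables. Consider the program
\begin{align}
\label{eq:prog}
\min_u\ c^Tu\quad\mbox{s.t. } a_k(x,u)\mbox{ is SOS},\ k=1,\ldots,N,
\end{align}
where each $a_k$ is affine in $u$. Let $\cA_k$ be the union over $u$ of the supports of $a_k(\cdot,u)$, and let $M_k$ be its zero diagonal list. Run the interpolation algorithm on $\cA_k$ to obtain $B_k\subseteq M_k$. The reduced program imposes $a_k(\cdot,u)\in\Sigma(B_k)$ for all $k$. An optimal solution often has only singular Gram matrices, and the next result allows for this.

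\begin{corollary}
Let $0<\lambda\le\lambda'$. Suppose the constraints have Gram matrices on $M_k$ between $\lambda I$ and $\lambda'I$ at a point $u^0$, and between $0$ and $\lambda'I$ at an optimal point $u^*$. Let $0<\epsilon\le\frac12$ and $K:=\lceil\lambda'/(\epsilon\lambda)\rceil$. Then every feasible point of the reduced program is feasible for Equation~\ref{eq:prog}, and the optimal costs differ by at most $\epsilon\,c^T(u^0-u^*)$.
\end{corollary}
\begin{proof}
The first claim holds because members of $\Sigma(B_k)$ are SOS. At $(1-\epsilon)u^*+\epsilon u^0$, each constraint has a Gram matrix between $\epsilon\lambda I$ and $\lambda'I$. By Theorem~\ref{thm:main} this point is feasible for the reduced program.
\end{proof}

The dimensions of the reduced LMIs thus grow only polynomially in $\log(1/\epsilon)$.

%-------------------------------------------------------
\section{Conclusions}

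For almost every SOS polynomial, the zero diagonal list is the shortest list that supports all decompositions. A single exact decomposition can need far fewer monomials. For a fixed number of variables, the interpolation algorithm finds a sublist whose length is polynomial in $t$, $s$, $\log d$ and $\log K$. The dependence on $K$ cannot be removed. The dependence on $s$ disappears in two variables, when $M$ is the full Newton polytope list, and after an odd power substitution. Whether it can be removed for all supports in three or more variables without this substitution is left open.

\end{document}
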